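\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\kr}{\mathrm{ker}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Conjugate kernel surrogates for arbitrary targets:\\ sharp comparisons with the neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Neural Tangent Kernel (NTK) of a deep network gives an accurate but expensive surrogate, and the Conjugate Kernel (CK) is a cheap substitute for it. Qadeer et al.\ bounded the test losses of the two kernel machines by one another, but their constants depend on the target and degenerate when the NTK fits the training data. We prove comparisons for regularized function regression and logistic regression whose constants depend on neither the target nor the input dimension. They apply to finite-width Tanh networks of any fixed depth, near a random initialization or near randomly perturbed pre-trained weights with a fresh output layer. On nested grids, each kernel attains the test loss of the other up to a constant once its regularization is suitably reduced. With equal regularization and $N$ samples, the average held-out loss of the CK is at most $O(\log^2N)$ times that of the NTK, and the reverse bound holds with a constant factor. Near a random initialization, a width nearly linear in $N$ suffices. We show that $\log^2N$ is optimal at every depth, that the width is optimal up to logarithms already for one hidden layer, and that with ReLU the ratio can reach order $N^{2/3}$.
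\end{abstract}

\noindent\textbf{Keywords:} Finite-width neural networks, Conjugate Kernel, Neural Tangent Kernel, Function regression, Logistic regression, Hermite expansions

\section{Introduction}\label{SecIntro}

Linearizing a neural network in its parameters produces a kernel machine based on the Neural Tangent Kernel (NTK) \cite{jacot}. Linearizing only in the output layer produces the Conjugate Kernel (CK) \cite{daniely,fan}, which costs one forward pass to evaluate. It is therefore useful to know how much accuracy the cheaper kernel gives up.

Qadeer et al.\ \cite{qadeer} found experimentally that for Tanh networks it gives up little, and they proved two-sided bounds on the test losses. For least-squares fits on an equispaced grid in one dimension, with a test grid $\tau$ times finer, their Theorem 4.1 reads
\begin{equation}\label{Old}
\frac{1}{\sqrt{2\tau}}\norm{f-f_\NTK}_1\le\norm{f-f_\CK}_1\le\frac{\sqrt{2\tau}}{1-\beta}\norm{f-f_\NTK}_1 .
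\end{equation}
Here $\norm{\cdot}_0$ and $\norm{\cdot}_1$ denote the training and test norms. Both residuals must be monotonic between training nodes, and the target must satisfy $\norm{f_\NTK}_0\le\beta\norm f_0$ with $\beta<1$. Their Theorem 4.2 trades monotonicity for an additive Lipschitz term. Their Theorems 5.1 and 5.2 treat logistic regression, with a constant exponential in the largest gap between the two fitted logits. The dependence on $\beta$ is a serious restriction, since the constant in \eqref{Old} blows up exactly when the NTK fits well.

Other work describes the two kernels through their spectra. This includes the limiting spectra at linear width for nearly orthogonal data \cite{fan}, the function spaces of the infinite-width kernels on the sphere \cite{bietti,holz}, and the approximation power of shallow linearizations in high dimension \cite{ghorbani}. Closest to our method, Murray et al.\ \cite{murray} express the power series of the infinite-width NTK on the sphere through the Hermite coefficients of the activation, and bound its decay for shallow Tanh networks. More recently, the two linearizations have been compared for uncertainty quantification \cite{wilson}, and the effect of projecting NTK features onto CK features has been bounded in terms of the projection residual \cite{calvo}. We know of no earlier sharp bound on the ratio of the test losses that is uniform over targets and data.

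In this article, we remove the hypotheses on the target and the residuals. Theorems \ref{ThmReg} and \ref{ThmLog} do so on nested grids, including those of \cite{qadeer}, when the machine being bounded uses the smaller ridge parameter. Theorem \ref{ThmMain} treats equal ridge parameters and arbitrary data. Let $\mathcal E_\kr$ be the average loss incurred when each of $N$ samples is predicted by the machine trained on the preceding ones. Near a Gaussian initialization with $L$ hidden layers of width at least $N(\ln N)^{4L-3}$, we obtain
\begin{equation}\label{New}
C^{-1}\mathcal E_\NTK\le\mathcal E_\CK\le C(\ln N)^2\,\mathcal E_\NTK
\end{equation}
with high probability, for both losses. Theorem \ref{ThmSharp} shows that $(\ln N)^2$ is the exact order. In exchange for this uniformity, we regularize the fits and require some randomness in the weights, so our setting differs from that of \eqref{Old}. Section \ref{SecProb} shows that neither requirement can simply be dropped.

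The main idea is to regard the network output as a function of its Gaussian weights. The mean CK gives the squared $L^2$ norm of this function, and the rest of the mean NTK gives the squared $L^2$ norm of its gradient. For Tanh, the function is close to a polynomial of degree $O(\ln^2N)$ whatever the width, and for polynomials these two quantities are comparable.

\section{Preliminaries}\label{SecPrelim}

Let $Z$ be the unit ball of $\R^{d_0}$ and let $\sigma=\tanh$. We consider networks with $L$ hidden layers of width $m$,
\[
h^0(x)=(x,1),\qquad z^l=W^lh^{l-1},\qquad h^l=\big(m^{-1/2}\sigma(z^l),1\big)\quad(1\le l\le L),\qquad f^\theta_{\rm NN}=a\cdot h^L .
\]
The parameters $\theta=(W^1,\dots,W^L,a)$ include the biases, and $1\le|h^l|^2\le2$. The feature maps are $\Phi_\CK=h^L$ and $\Phi_\NTK=\nabla_\theta f^\theta_{\rm NN}$, so the former is a block of the latter. The usual factors $m^{-1/2}$ are absent from \cite{qadeer}, but they do not change the spans of the features.

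Let $(x_i,y_i)_{1\le i\le N}$, $N\ge2$, be training data with $x_i\in Z$ and weights $0<w_i\le1/N$. The loss is $\varphi(t,y)=(t-y)^2$ for function regression, and $\varphi(t,y)=\ln(1+e^{-yt})$ with $y=\pm1$ for logistic regression. In both cases,
\begin{equation}\label{Lip}
\varphi(\cdot,y)\text{ is convex and }\sqrt{\varphi(\cdot,y)}\text{ is $1$-Lipschitz.}
\end{equation}
For the logistic loss, this follows from $\varphi=-\ln(1-|\varphi'|)\ge|\varphi'|^2$. For $\kr\in\{\CK,\NTK\}$ and $\lambda>0$, set
\[
\ell_0(g)=\sum_iw_i\varphi(g(x_i),y_i),\qquad J_\kr(\lambda)=\min_\gamma\ \ell_0(\gamma\cdot\Phi_\kr)+\lambda|\gamma|^2 .
\]
We denote the minimizer by $\gamma^\lambda_\kr$ and put $f^\lambda_\kr=\gamma^\lambda_\kr\cdot\Phi_\kr$. Clearly,
\begin{equation}\label{Mono}
J_\NTK(\lambda)\le J_\CK(\lambda),\qquad J_\kr(\lambda)\le J_\kr(c\lambda)\le cJ_\kr(\lambda)\quad(c\ge1).
\end{equation}

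We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_F$ for the Euclidean norm of the entries of a matrix or tensor, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. For vectors $u_1,\dots,u_N$ in a Hilbert space, let ${\rm Gram}(u)=N^{-1}(u_i\cdot u_j)_{ij}$. The kernel matrix $H_\kr$ is this matrix for $u_i=\Phi_\kr(x_i)$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{Gram}
{\rm Gram}(u)\preceq(1+\eta)\,{\rm Gram}(v)+\frac{2}{\eta N}\sum_i|u_i-v_i|^2\,I\qquad(0<\eta\le1).
\end{equation}
Since $|\tanh|\le1$ on the strip $|{\rm Im}\,z|\le\pi/4$, Cauchy's estimate gives
\begin{equation}\label{Cauchy}
|\sigma^{(k)}|\le2^kk!\quad\text{on }\R .
\end{equation}

We use three standard Gaussian facts \cite{nourdin,pisier}. Let $G,G'$ be independent standard Gaussian vectors, and let $F$ be smooth with polynomially bounded derivatives. Let $p_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $F(G)$, and write $(j)_k=j(j-1)\cdots(j-k+1)$. Then
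\begin{equation}\label{Hermite}
\sum_j(j)_k\,p_j=\E\norm{D^kF(G)}_F^2 .
\end{equation}
The Maurey--Pisier inequality states that, with an absolute constant,
\begin{equation}\label{Pisier}
\norm{F(G)-F(G')}_{L^p}\le C\sqrt p\,\norm{\nabla F(G)}_{L^p}\qquad(p\ge2).
\end{equation}
Finally, for a Gaussian vector $z$ with any mean and covariance $\Sigma$, Mehler's formula is
\begin{equation}\label{Mehler}
\E\,\sigma(z)\sigma(z)^\top=\sum_{j\ge0}\frac1{j!}P_j\Sigma^{\circ j}P_j,\qquad P_j={\rm diag}\big(\E\sigma^{(j)}(z_i)\big).
\end{equation}

\section{Problem formulation}\label{SecProb}

We first explain why \eqref{Old} cannot be made uniform as it stands. For unregularized fits, Pythagoras' theorem gives
\[
\norm{f-f_\CK}_0\le\norm f_0\le(1-\beta^2)^{-1/2}\norm{f-f_\NTK}_0 .
\]
This allows $1-\beta$ to be replaced by $\sqrt{1-\beta^2}$ in \eqref{Old}, but it credits the CK with nothing beyond the zero predictor. Suppose instead that the upper bound in \eqref{Old} held with one constant for all $f$. The function $f_\NTK$ is its own NTK fit, and its CK fit is $f_\CK$ because the feature spaces are nested. Taking it as the target forces $f_\CK=f_\NTK$ on the test nodes. Without regularization, a uniform constant therefore exists only if the two machines coincide.

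Nor can all weights be allowed. Take $L=d_0=1$, $W^1=0$ and $a=(1,\dots,1)$. The CK is then constant, while the NTK represents $f(x)=x$ with $|\gamma|=1$. On equally weighted nodes $\pm1$, this target has $J_\CK(\lambda)=1$ and $J_\NTK(\lambda)\le\lambda$.

We exclude such degeneracies by a random perturbation, as in smoothed analysis \cite{spielman}. Fix any matrices $V^l$ with $\norm{V^l}\le R\sqrt m$, and numbers $0<\rho\le1$ and $0\le r\le\sqrt m$. Let $\theta_0$ have hidden weights $W^l=V^l+\rho G^l$, where all entries of the $G^l$ and of $a$ are independent standard Gaussians. Our bounds hold simultaneously for all networks in
\[
\mathcal U=\{\theta:|\theta-\theta_0|\le r\}.
\]
The choice $V=0$, $\rho=1$ is the standard initialization. A general $V$ describes pre-trained hidden layers with a fresh output layer, and $\mathcal U$ allows for further training by any method. We obtain a better dependence on the width under the condition
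\begin{equation}\label{Frob}
\norm{V^l}_F\le R\sqrt m\qquad(2\le l\le L),
\end{equation}
which is automatic if $V=0$ or $L=1$. Given $\lambda\in(0,1]$, define
\begin{equation}\label{Params}
s=\lceil2\ln(N/\lambda)\rceil,\qquad\Gamma=s^2+\frac{s}{\rho^2},\qquad
\varepsilon=\frac{r^2}m+\begin{cases}s^{4L-3}/m&\text{if \eqref{Frob} holds},\\ m^{-1/2}&\text{otherwise},\end{cases}
\end{equation}
and assume throughout that $m\ge s$.

We fix $\delta\in(0,1)$, and \emph{with high probability} means with probability at least $1-\delta$ over $\theta_0$. Positive constants $C,c$ depend only on $L$, $R$ and $\delta$, and may change from line to line. Thus finitely many statements of this kind can be combined. The data are arbitrary but fixed before $\theta_0$ is drawn. The exceptional event may depend on them, but the constants do not.

\section{Comparing the kernels}\label{SecKernels}

\subsection{Two regularity lemmas}

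Let $B=\max\{1,\ |a|/\sqrt m,\ \norm{W^l}/\sqrt m\ (2\le l\le L)\}$. At $\theta_0$, the standard tail bound for the norm of a Gaussian matrix gives
\begin{equation}\label{Btail}
\PP(B>R+3+u)\le Le^{-mu^2/2}\quad(u\ge0),\qquad\text{hence}\qquad\norm B_{L^p}\le C\big(1+\sqrt{p/m}\big).
\end{equation}
Our first lemma bounds the parameter derivatives of all orders independently of the width.

\begin{lem}\label{LemDer}
For all $\theta$, $x\in Z$ and $k\ge1$,
\[
\norm{D_\theta^kf^\theta_{\rm NN}(x)}_F\le k!\,(10B)^{(L+1)k},\qquad\norm{D_\theta h^l(x)}\le m^{-1/2}(10B)^l .
\]
\end{lem}

\begin{proof}
Fix $\theta$ and put $t=(10B)^{-L-1}$. For a vector-valued function $u$ of the parameters, regard $D^ku(\theta)$ as a linear map on the $k$th Euclidean tensor power of the parameter space, and set
\[
[u]=\sum_{k\ge1}\frac{t^k}{k!}\norm{D^ku(\theta)},\qquad\mathring u=u-u(\theta).
\]
If a bilinear map $b$ induces a contraction on the Euclidean tensor product, then Leibniz's rule gives $[b(\mathring u,\mathring v)]\le[u][v]$. The entrywise product has this property. So does $(U,v)\mapsto m^{-1/2}Uv$ for $v\in\R^m$, because the induced map $(T_{ijk})\mapsto(m^{-1/2}\sum_jT_{ijj})_i$ is a contraction by Cauchy--Schwarz. Expanding $\sigma$ in each coordinate and using \eqref{Cauchy}, we get
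\[
[\sigma(z)]\le\sum_{j\ge1}(2[z])^j\le4[z]\qquad\text{if }[z]\le1/4 .
\]

Write $W^{L+1}=a^\top$ and $z^{L+1}=f_{\rm NN}$, and let $U^l$ be $W^l$ without its last column. With $v=\sigma(z^l)$,
\[
\mathring z^{l+1}=\mathring W^{l+1}h^l(\theta)+m^{-1/2}U^{l+1}(\theta)\mathring v+m^{-1/2}\mathring U^{l+1}\mathring v .
\]
Hence $[z^{l+1}]\le\sqrt2\,t+4(B+t)[z^l]$ whenever $[z^l]\le1/4$. Since $[z^1]\le\sqrt2\,t$, induction yields $[z^l]\le(10B)^lt$ for $l\le L+1$. The case $l=L+1$ is $[f_{\rm NN}]\le1$, which proves the first bound. The terms with $k=1$ prove the second, as $|\sigma'|\le1$.
\end{proof}

The next lemma controls the features on $\mathcal U$ and between the nodes. It adapts the argument for the near-constancy of the NTK in \cite{liu}.

\begin{lem}\label{LemBall}
Let $\Delta\ge0$, with $\Delta=0$ if $d_0>m$. With high probability, every $\theta\in\mathcal U$ satisfies $|\Phi^\theta_\NTK|\le C$ and $|\Phi_\CK^\theta-\Phi_\CK^{\theta_0}|^2\le Cr^2/m$ on $Z$, as well as
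\[
\frac1N\sum_i\ \sup_{x\in Z,\,|x-x_i|\le\Delta}\big|\Phi^\theta_\NTK(x)-\Phi^{\theta_0}_\NTK(x_i)\big|^2\le C\Big(\lambda+\frac{sr^2}m+s\Delta^2\Big).
\]
\end{lem}

\begin{proof}
With high probability, $B\le C$ on $\mathcal U$, and also $\norm{W^1}\le C\sqrt m$ if $d_0\le m$. The first two claims then follow from Lemma \ref{LemDer}.

Put $u=r/\sqrt m+\Delta$, and let ${\rm d}$ denote the difference between the values at $(\theta,x)$ and $(\theta_0,x_i)$. Forward induction gives $|{\rm d}z^l|\le C\sqrt m\,u$ and $|{\rm d}h^l|\le Cu$. The gradient with respect to $W^l$ is $g^l(h^{l-1})^\top$, where
\[
g^{L+1}=1,\qquad b^l=m^{-1/2}(U^{l+1})^\top g^{l+1},\qquad g^l=\sigma'(z^l)\circ b^l .
\]
These vectors have norm at most $C$. With $b^l$ evaluated at $(\theta_0,x_i)$, we have
\begin{equation}\label{Back}
|{\rm d}g^l|\le C|{\rm d}g^{l+1}|+Cu+|{\rm d}\sigma'(z^l)\circ b^l| .
\end{equation}
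Conditionally on hidden weights obeying the above norm bounds, each $b^l_k$ is a centered Gaussian of variance at most $v=C/m$. Hence $\Omega^l_i=\sum_k(b^l_k)^2\mathbf 1\{(b_k^l)^2>4sv\}$ has conditional mean at most $Ce^{-s}\le C\lambda$. By Markov's inequality, $N^{-1}\sum_{i,l}\Omega^l_i\le C\lambda$ with high probability. Since $|{\rm d}\sigma'(z^l_k)|\le\min\{1,|{\rm d}z^l_k|\}$,
\[
|{\rm d}\sigma'(z^l)\circ b^l|^2\le4sv|{\rm d}z^l|^2+\Omega^l_i\le Csu^2+\Omega^l_i .
\]
Backward induction in \eqref{Back} completes the proof.
\end{proof}

\subsection{The mean kernels}

Let $\bar H_\kr=\E H^{\theta_0}_\kr$. The following reverse Poincar\'e inequality is the source of the factor $(\ln N)^2$.

\begin{lem}\label{LemMean}
We have $\bar H_\NTK\preceq C\Gamma(\bar H_\CK+\lambda I)$.
\end{lem}

\begin{proof}
Fix a unit vector $\nu\in\R^N$ and let $F=N^{-1/2}\sum_i\nu_if^{\theta_0}_{\rm NN}(x_i)$. Expand $F$ in Hermite polynomials of $G=(G^1,\dots,G^L)$. Let $p_j$ be the squared norm of the degree-$j$ component, averaged over $a$. As $F$ is linear in $a$, we have $\E F^2=\E|\nabla_aF|^2$. Thus \eqref{Hermite} gives
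\[
\nu^\top\bar H_\CK\nu=\sum_jp_j,\qquad\nu^\top\bar H_\NTK\nu=\sum_j(1+\rho^{-2}j)\,p_j .
\]
By \eqref{Hermite}, Lemma \ref{LemDer}, \eqref{Btail} and $s\le m$, there is a constant $C_0$ such that $\sum_j(j)_sp_j\le(C_0\rho s)^{2s}$. Set $n=2s+2e(C_0\rho s)^2$. For $j>n$ we have $(j)_s\ge j(n/2)^{s-1}$, so
\[
\rho^{-2}\sum_{j>n}jp_j\le(C_0s)^2\Big(\frac{2(C_0\rho s)^2}{n}\Big)^{s-1}\le(C_0s)^2e^{1-s}\le C\Gamma\lambda .
\]
The remaining terms add up to at most $(1+n\rho^{-2})\sum_jp_j\le C\Gamma\,\nu^\top\bar H_\CK\nu$.
\end{proof}

We also need the CK of a single network to dominate its mean. The proof is given in Appendix \ref{AppConc}.

\begin{lem}\label{LemConc}
There is a random variable $T\ge0$ with $\E T\le C(\lambda+\varepsilon)$ such that $\bar H_\CK\preceq CH_\CK^{\theta_0}+TI$.
\end{lem}

\subsection{Comparison on the training nodes}

\begin{thm}\label{ThmJ}
With high probability, every $\theta\in\mathcal U$ satisfies
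\[
J_\NTK(\lambda)\le J_\CK(\lambda)\le C\,J_\NTK\big(\Gamma(\lambda+\varepsilon)\big).
\]
At $\theta=\theta_0$, the same inequalities hold between the expectations.
\end{thm}

\begin{proof}
The first inequality is in \eqref{Mono}. For the second, let $\Lambda(z)=\sum_iw_i\varphi(\sqrt Nz_i,y_i)$. By \eqref{Lip}, $\Lambda$ is convex and $\sqrt\Lambda$ is $1$-Lipschitz. For any factorization $A=\Xi\Xi^\top$, Fenchel duality gives
\begin{equation}\label{Dual}
\mathcal J(A):=\min_v\big\{\Lambda(\Xi v)+|v|^2\big\}=\max_\nu\big\{\psi(\nu)-\nu^\top A\nu\big\},\qquad\psi(\nu)=\inf_z\{\Lambda(z)+2\nu\cdot z\}.
\end{equation}
The function $\psi$ is concave with $\psi(0)\ge0$, and $J_\kr(\lambda)=\mathcal J(H_\kr/\lambda)$. Moreover, $\mathcal J$ is decreasing for $\preceq$, and
\begin{equation}\label{Jprops}
\mathcal J(A)\le c\,\mathcal J(cA)\quad(c\ge1),\qquad\mathcal J(A)\le2\mathcal J(A+I).
\end{equation}
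The last inequality follows from the factor $(\Xi\ \ I)$ of $A+I$ and the bound $\Lambda(z)\le2\Lambda(z+z')+2|z'|^2$.

Now put $t=\lambda+\varepsilon$ and $A=I+\bar H_\CK/t$, a deterministic matrix. By Lemmas \ref{LemConc} and \ref{LemBall} and \eqref{Gram}, with high probability $A\preceq C(I+H^\theta_\CK/t)$ on $\mathcal U$. Then \eqref{Jprops} yields
\begin{equation}\label{Half1}
J_\CK(\lambda)\le J_\CK(t)\le2\mathcal J(I+H^\theta_\CK/t)\le C\mathcal J(A).
\end{equation}

Let $\nu$ attain the maximum in \eqref{Dual} for this $A$. Since $\nu$ is deterministic, Lemma \ref{LemMean} gives $\E\,\nu^\top H_\NTK^{\theta_0}\nu\le C\Gamma t\,\nu^\top A\nu$. Apply Markov's inequality, Lemma \ref{LemBall} with $\Delta=0$, and \eqref{Gram}. With high probability, $\nu^\top H^\theta_\NTK\nu\le C_1\Gamma t\,\nu^\top A\nu$ on $\mathcal U$, for a constant $C_1\ge1$. Testing \eqref{Dual} with $\nu/C_1$ and using the concavity of $\psi$, we obtain
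\begin{equation}\label{Half2}
J_\NTK(\Gamma t)\ge\psi(\nu/C_1)-\nu^\top A\nu/C_1\ge\mathcal J(A)/C_1 .
\end{equation}
Together, \eqref{Half1} and \eqref{Half2} prove the first assertion.

At $\theta_0$, the argument for \eqref{Half1} gives $J_\CK(\lambda)\le2(C+T/t)\mathcal J(A)$ almost surely, so $\E J_\CK(\lambda)\le C\mathcal J(A)$. Also, \eqref{Half2} gives $\E J_\NTK(\Gamma t)\ge c\mathcal J(A)$. This proves the second assertion.
\end{proof}

\begin{rema}
For $L=1$, the output layer may also be pre-trained: all our upper bounds hold for any fixed $a$ with $\max_k|a_k|\le R$. Indeed, $\nu^\top(H_\NTK-H_\CK)\nu=\sum_ka_k^2q_k$ with $q_k\ge0$ not depending on $a$, so Lemma \ref{LemMean} carries over. In Lemma \ref{LemBall} we have $(b^1_k)^2\le R^2/m$, and Lemma \ref{LemConc} does not involve $a$.
\end{rema}

\section{Function regression}\label{SecReg}

\subsection{Preliminaries}

Let $(x'_j,y'_j)$ be test data with $x_j'\in Z$ and weights $v_j>0$, and set $\ell_1(g)=\sum_jv_j\varphi(g(x'_j),y'_j)$. In this section and the next, we assume that $d_0\le m$ and that the following hold for some $\tau\ge1$ and $\Delta\ge0$.
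\begin{itemize}
\item[(a)] The training nodes are distinct, and each $(x_i,y_i)$ is also a test pair with test weight at least $w_i/\tau$. Thus $\ell_0\le\tau\ell_1$.
\item[(b)] There is a map $\pi$ with $|x'_j-x_{\pi(j)}|\le\Delta$ and $\sum_{j:\pi(j)=i}v_j\le9w_i$.
\end{itemize}
The grids of \cite{qadeer} satisfy these conditions after rescaling. In one dimension, $\pi$ selects a nearest training node. In two dimensions, with refinement factors $\tau_1,\tau_2$, take $\tau=\tau_1\tau_2$, $w_i=1/N$ and $v_j=1/(\tau N)$. Then $\pi$ may select any corner of an enclosing cell, since a node has at most $(2\tau_1+1)(2\tau_2+1)\le9\tau$ preimages.

We compare machines whose ridge parameters $\lambda\le1$ and $\mu$ satisfy
\begin{equation}\label{Ridges}
\lambda\ge s(\varepsilon+\Delta^2),\qquad\mu\ge\sqrt{\Gamma\lambda}.
\end{equation}
For fixed $\rho$, a sufficiently wide network and an equispaced grid in one dimension, this permits $\lambda\approx N^{-2}$ and $\mu\approx N^{-1}$, up to logarithms.

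\subsection{Two lemmas}

Both lemmas apply to either loss, and they hold with high probability for all $\theta\in\mathcal U$. The first replaces the monotonicity and Lipschitz hypotheses of \cite{qadeer}. It concerns only the fitted functions, so the target needs no regularity.

\begin{lem}\label{LemTransfer}
Every $g=\gamma\cdot\Phi_\NTK$ satisfies $\sum_jv_j|g(x'_j)-g(x_{\pi(j)})|^2\le C\lambda|\gamma|^2$.
\end{lem}

\begin{proof}
By (b), the sum is at most $9|\gamma|^2N^{-1}\sum_i\sup_{|x-x_i|\le\Delta}|\Phi^\theta_\NTK(x)-\Phi^\theta_\NTK(x_i)|^2$. Compare both features with $\Phi^{\theta_0}_\NTK(x_i)$, and apply Lemma \ref{LemBall} and \eqref{Ridges}.
\end{proof}

\begin{lem}\label{LemTrain}
Let $\kr,\kr'$ be the two kernels in either order. Then
\[
\ell_0(f^\lambda_\kr)+\lambda|\gamma^\lambda_\kr|^2+\lambda|\gamma^\mu_{\kr'}|^2\le C\,\ell_0(f^\mu_{\kr'}).
\]
\end{lem}

\begin{proof}
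Write $\gamma=\gamma^\mu_{\kr'}$ and $E_0=\ell_0(f^\mu_{\kr'})$. Stationarity gives $2\mu\gamma=-\sum_iw_i\varphi'(f^\mu_{\kr'}(x_i),y_i)\Phi_{\kr'}(x_i)$. Since $|\varphi'|\le2\sqrt\varphi$ and $|\Phi_{\kr'}|\le C$, we get $\Gamma\lambda|\gamma|^2\le\mu^2|\gamma|^2\le CE_0$. This bounds the third term. By Theorem \ref{ThmJ}, \eqref{Mono} and $\varepsilon\le\lambda$, the first two add up to
\[
J_\kr(\lambda)\le CJ_\NTK(2\Gamma\lambda)\le CJ_{\kr'}(2\Gamma\lambda)\le C\big(E_0+2\Gamma\lambda|\gamma|^2\big)\le CE_0 .\qedhere
\]
\end{proof}

\subsection{Approximation properties}

Take the squared loss, with labels given by a target $f$. Write $\norm g_0^2=\sum_iw_ig(x_i)^2$ and $\norm g_1^2=\sum_jv_jg(x_j')^2$.

\begin{thm}\label{ThmReg}
Let $f:Z\to\R$ be any function and assume \eqref{Ridges}. With high probability, every $\theta\in\mathcal U$ satisfies
\[
\norm{f-f^\lambda_\CK}_1\le C\sqrt\tau\,\norm{f-f^\mu_\NTK}_1,\qquad\norm{f-f^\lambda_\NTK}_1\le C\sqrt\tau\,\norm{f-f^\mu_\CK}_1 .
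\]
\end{thm}

\begin{proof}
Let $g=f^\lambda_\kr-f^\mu_{\kr'}$ and $E_0=\norm{f-f^\mu_{\kr'}}_0^2$. Padding the CK coefficients with zeros, write $g=\gamma\cdot\Phi_\NTK$. Lemma \ref{LemTrain} gives $\norm g_0^2+\lambda|\gamma|^2\le CE_0$. By (b), Lemma \ref{LemTransfer} and (a),
\[
\norm g_1^2\le18\norm g_0^2+C\lambda|\gamma|^2\le CE_0\le C\tau\norm{f-f^\mu_{\kr'}}_1^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\section{Logistic regression}\label{SecLog}

For the logistic loss, we keep the \emph{matching property} of \cite{qadeer}, which asks each test node to share its label with a corner of an enclosing cell. In our notation, $\pi$ can be chosen so that $y'_j=y_{\pi(j)}$. The constants in \cite[Theorem 5.2]{qadeer} are exponential in the gap between the fitted logits and in their Lipschitz constants times the mesh size. Neither quantity appears below.

\begin{thm}\label{ThmLog}
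Assume \eqref{Ridges} and the matching property. With high probability, every $\theta\in\mathcal U$ satisfies
\[
\ell_1(f^\lambda_\CK)\le C\tau\,\ell_1(f^\mu_\NTK),\qquad\ell_1(f^\lambda_\NTK)\le C\tau\,\ell_1(f^\mu_\CK).
\]
\end{thm}

\begin{proof}
Let $g=f^\lambda_\kr$. By \eqref{Lip} and the matching property,
\[
\varphi(g(x'_j),y'_j)\le2\varphi(g(x_{\pi(j)}),y_{\pi(j)})+2|g(x'_j)-g(x_{\pi(j)})|^2 .
\]
Summing with the weights $v_j$ and using Lemmas \ref{LemTransfer} and \ref{LemTrain}, we find
\[
\ell_1(g)\le18\ell_0(g)+C\lambda|\gamma_\kr^\lambda|^2\le C\ell_0(f^\mu_{\kr'})\le C\tau\,\ell_1(f^\mu_{\kr'}).\qedhere
\]
\end{proof}

\section{Equal regularization and arbitrary data}\label{SecEqual}

\subsection{Preliminaries}

We now drop the grid assumptions and give both machines the same regularization. Let $(x_i,y_i)_{i\le N}$ be any sequence in any dimension, with repetitions allowed, and take either loss. For a fixed network, let $\gamma_n$ minimize $\sum_{i\le n}\varphi(\gamma\cdot\Phi_\kr(x_i),y_i)+|\gamma|^2$, with $\gamma_0=0$. Each machine is tested on the next sample:
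\[
\mathcal E_\kr=\frac1N\sum_{n=1}^N\varphi\big(\gamma_{n-1}\cdot\Phi_\kr(x_n),y_n\big).
\]
Throughout this section $w_i=\lambda=1/N$, so $s=\lceil4\ln N\rceil$. For the squared loss, the next lemma is due to Zhdanov and Kalnishkan \cite{zhdanov}. We give a short proof that covers both losses.

\begin{lem}\label{LemOnline}
If $|\Phi_\kr(x_i)|^2\le\kappa$ for all $i$, then $J_\kr(1/N)\le\mathcal E_\kr\le(1+\kappa)J_\kr(1/N)$.
\end{lem}

\begin{proof}
Let $j_n$ be the minimum value attained by $\gamma_n$, so $j_0=0$ and $j_N=NJ_\kr(1/N)$. Let $e_n$ be the $n$th loss in the sum defining $\mathcal E_\kr$. Using $\gamma_{n-1}$ as a competitor gives $j_n-j_{n-1}\le e_n$. Conversely,
\[
j_n-j_{n-1}\ge\varphi(\gamma_n\cdot\Phi_\kr(x_n),y_n)+|\gamma_n-\gamma_{n-1}|^2\ge\frac{e_n}{1+\kappa},
\]
by strong convexity and then by \eqref{Lip} and Cauchy--Schwarz. Now sum over $n$.
\end{proof}

\subsection{Performance comparison}

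\begin{thm}\label{ThmMain}
For any data and either loss, with high probability every $\theta\in\mathcal U$ satisfies
\begin{equation}\label{MainRes}
C^{-1}\mathcal E_\NTK\le\mathcal E_\CK\le C\Big(\ln^2N+\frac{\ln N}{\rho^2}\Big)(1+N\varepsilon)\,\mathcal E_\NTK .
\end{equation}
At $\theta=\theta_0$, the same inequalities hold between the expectations.
\end{thm}

\begin{proof}
We may take $\kappa=2$ for the CK and, by Lemma \ref{LemBall}, $\kappa=C$ for the NTK. Lemma \ref{LemOnline}, Theorem \ref{ThmJ} and \eqref{Mono} give
\begin{align*}
\mathcal E_\NTK&\le CJ_\NTK(1/N)\le CJ_\CK(1/N)\le C\mathcal E_\CK,\\
\mathcal E_\CK&\le3J_\CK(1/N)\le C\Gamma(1+N\varepsilon)J_\NTK(1/N)\le C\Gamma(1+N\varepsilon)\mathcal E_\NTK .
\end{align*}
The second chain also holds in expectation at $\theta_0$. The first holds at $\theta_0$ whenever $B\le R+5$. For every network, \eqref{Lip} and $|\Phi_\CK|^2\le2$ imply
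\[
J_\CK(1/N)\le\ell_0(0)\le(1+2N)J_\CK(1/N).
\]
For the NTK we can always take $\kappa=(10B)^{2L+2}$. By \eqref{Btail} and Cauchy--Schwarz, the event $B>R+5$ therefore contributes at most $Ce^{-m}\ell_0(0)\le C\,\E\mathcal E_\CK$ to $\E\mathcal E_\NTK$.
\end{proof}

In particular, suppose that $\rho^2\ge1/\ln N$ and $r^2\le m/N$. Then \eqref{New} holds as soon as $m\ge N(\ln N)^{4L-3}$ under \eqref{Frob}, and as soon as $m\ge N^2$ without it.

\begin{rema}
Let the data be i.i.d.\ from any distribution, independently of $\theta_0$. Let $\mathcal R_\kr(n)$ be the expected test loss at $\theta_0$ after training on $n$ samples. Then $\E\mathcal E_\kr=N^{-1}\sum_{n<N}\mathcal R_\kr(n)$, so \eqref{MainRes} compares the averaged learning curves.

The usual stability argument \cite{bousquet} also bounds the last point of the CK curve. By strong convexity, deleting a sample with fitted loss $\varphi_i$ moves the prediction there by at most $|\varphi_i'|\,|\Phi_\CK|^2/2\le2\sqrt{\varphi_i}$. Its leave-one-out loss is thus at most $9\varphi_i$, and $\mathcal R_\CK(N-1)\le9\,\E\mathcal E_\CK$. In the regime of \eqref{New}, a bound $\mathcal R_\NTK(n)=O((n+1)^{-\alpha})$ with $\alpha<1$ therefore implies $\mathcal R_\CK(N-1)=O(N^{-\alpha}\ln^2N)$.
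\end{rema}

\subsection{Sharpness}

We finally show that the logarithmic factor, the width term and the regularity of the activation are all needed.

\begin{thm}\label{ThmSharp}
Take the squared loss, $V=0$, $\rho=1$ and $\theta=\theta_0$. In each case below, there are deterministic nodes and a target function with the stated property.
\begin{itemize}
\item[(i)] For every $L$, $d_0=2$ and all large $N$, we have $\mathcal E_\CK\ge c(\ln N)^2\mathcal E_\NTK>0$ with probability tending to one as $m\to\infty$.
\item[(ii)] For $L=1$, large $m$, $d_0=4(m+1)$ and $N$ a multiple of $d_0$, we have $\mathcal E_\CK\ge c(N/m)\mathcal E_\NTK>0$ with probability at least $1/3$.
\item[(iii)] With ReLU in place of Tanh, $L=d_0=1$ and $N$ a multiple of $3$, we have $\mathcal E_\CK\ge cN^{2/3}\mathcal E_\NTK>0$ with probability tending to one as $m\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
For the squared loss, $J_\kr(\lambda)=(\lambda/N)\,y^\top(H_\kr+\lambda I)^{-1}y$. Given a unit vector $\nu$, put $\omega_\kr=\nu^\top H_\kr\nu$ and choose $y=(H_\NTK+\lambda I)\nu$. Cauchy--Schwarz gives $y^\top(H_\CK+\lambda I)^{-1}y\ge(y\cdot\nu)^2/(\omega_\CK+\lambda)$. By Lemma \ref{LemOnline},
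\begin{equation}\label{Ratio}
\frac{\mathcal E_\CK}{\mathcal E_\NTK}\ge\frac1{1+\kappa}\cdot\frac{\omega_\NTK+1/N}{\omega_\CK+1/N}.
\end{equation}
As $m\to\infty$, both kernel matrices converge in probability to their infinite-width limits \cite{jacot,yang}, for which $\kappa\le C$. The losses are continuous in these matrices, so in (i) and (iii) it suffices to apply \eqref{Ratio} to the limits.

\emph{(i)} Take equispaced nodes on the unit circle. For two nodes at angle $\phi$, put $u=\cos^2(\phi/2)$. The limiting CK $k_L$ and NTK $\Theta_L$ are given by
\[
k_0=\Theta_0=2u,\qquad k_l=\chi_l(k_{l-1}),\qquad\Theta_l=k_l+\chi_l'(k_{l-1})\Theta_{l-1}.
\]
Here $\chi_l(v)=1+\E\sigma(X)\sigma(X')$ for centered jointly Gaussian $X,X'$ with variances $k_{l-1}|_{u=1}$ and covariance $v$. By \eqref{Mehler}, $\chi_l$ has non-negative Taylor coefficients and $\chi_l'(0)>0$. Write $k_1=1+\sum_j\alpha_ju^j$ and $k_L=\sum_jp_ju^j$. Then $p_j\ge c\alpha_j$ and $\sum_jp_j\le2$. Moreover, $\Theta_L$ dominates $k_0\prod_l\chi_l'(k_{l-1})=\sum_jjp_ju^j$ coefficientwise.

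We first find a large coefficient $\alpha_j$. Let $k$ be odd. The partial fraction expansion of $\tanh$ gives $|\sigma^{(k)}(0)|\ge k!(2/\pi)^{k+1}$. By \eqref{Cauchy}, half of this bound persists on an interval of length $c^k$ about the origin. With $\xi$ standard Gaussian, \eqref{Hermite} and \eqref{Cauchy} therefore give
\[
\sum_j(j)_k\alpha_j=2^k\,\E\,\sigma^{(k)}(\sqrt2\xi)^2\ge(c_1k)^{2k},\qquad\sum_j(j)_{2k}\alpha_j\le(6k)^{4k}.
\]
In the first sum, the indices $j<c_1^2k^2/2$ contribute at most $\frac12(c_1k)^{2k}$. For a large constant $C_2$, the indices $j>C_2k^2$ contribute at most $(6k)^{4k}/(C_2k^2/2)^k\le\frac14(c_1k)^{2k}$. Hence some $j_0\in[c_1^2k^2/2,\,C_2k^2]$ satisfies
\[
\alpha_{j_0}\ge\frac{(c_1k)^{2k}}{4(C_2k^2)^{k+1}}\ge e^{-Ck}.
\]

Let $n=\lceil k^{3/2}\rceil$, and let $\nu_i$ be proportional to $\cos(2\pi ni/N)$. We have $u^j=\E e^{{\rm i}Y_j\phi}$, where $Y_j+j$ is binomial with parameters $2j$ and $1/2$. Thus, with congruences modulo $N$,
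\[
\omega_\CK=\sum_jp_j\PP(Y_j\equiv n),\qquad\omega_\NTK\ge\sum_jjp_j\PP(Y_j\equiv n).
\]
For large $k$, Stirling's formula gives $\PP(Y_{j_0}=n)\ge cj_0^{-1/2}e^{-Cn^2/j_0}\ge e^{-Ck}$. So $\omega_\CK\ge e^{-C_3k}$ for a constant $C_3\ge1$. Choose the largest odd $k$ with $e^{-C_3k}\ge1/N$, so that $k$ is of order $\ln N$. For $j\le k^2/(2C_3)$ and large $N$, the congruence $Y_j\equiv n$ forces $Y_j=n$. By Hoeffding's inequality, this has probability at most $e^{-n^2/j}\le e^{-2C_3k}$. These indices therefore contribute at most half of $\omega_\CK$, whence $\omega_\NTK\ge k^2\omega_\CK/(4C_3)$. Since $\omega_\CK\ge1/N$, \eqref{Ratio} proves (i).

\emph{(ii)} Repeat each coordinate vector $e_i$ exactly $N/d_0$ times, with a label $y_i=\pm1$. The CK features span at most $d_0/4$ dimensions. Hence the least-squares training loss, which lies in $[0,1]$, has mean at least $3/4$ over random signs. For some fixed signs its mean over $\theta_0$ is at least $3/4$, and then $\mathcal E_\CK\ge J_\CK(1/N)\ge1/2$ with probability at least $1/2$.

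The gradient of the network with respect to the $i$th column of $W^1$ vanishes at $e_j$ for $j\ne i$. Its squared norm at $e_i$ is $m^{-1}\sum_{k\le m}a_k^2\sigma'(z_k^1)^2$, an average of i.i.d.\ positive variables with a fixed law. By Chernoff's bound, these averages all exceed $c$ with probability at least $1-d_0e^{-cm}$. The NTK then interpolates the labels with $|\gamma|^2\le Cd_0$. On the further event $B\le C$, Lemma \ref{LemOnline} gives $\mathcal E_\NTK\le Cd_0/N$.

\emph{(iii)} Repeat each of $-u,0,u$ exactly $N/3$ times, with $u=N^{-1/3}$. Let $\nu$ be proportional to $1,-2,1$ on these nodes. Then $18\,\omega_\kr$ is the squared norm of the second difference of $\Phi_\kr$. For a neuron with weight $w$ and bias $b$, the second difference of $(wx+b)_+$ is at most $|w|u\,\mathbf 1\{|b|<|w|u\}$ in absolute value. That of its derivative in $b$ is $\pm1$ on the same event. Taking Gaussian expectations gives $\omega_\CK\le Cu^3$ and $\omega_\NTK\ge cu$, and \eqref{Ratio} proves (iii).
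\end{proof}

\section{Discussion}

Qadeer et al.\ \cite{qadeer} proposed that the CK is only marginally worse than the NTK, and that regularity governs how the two compare. Theorems \ref{ThmMain} and \ref{ThmSharp} give this proposal an exact worst-case form for regularized fits. For wide Tanh networks, keeping only the last layer costs a factor of order $(\ln N)^2$ in average held-out loss, whereas for ReLU it can cost a power of $N$. In both cases the cost reflects the decay of the Hermite coefficients of the network as a function of its weights.

Two questions remain open. Our two-sided comparison at equal regularization averages over sample sizes, and we do not know whether it holds at each size separately. Also, for $L\ge2$ we require the output layer to lie within distance $r$ of a Gaussian vector, so deep networks trained far from $\theta_0$ are not covered.

\appendix
\section{Concentration of the CK}\label{AppConc}

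We prove Lemma \ref{LemConc}. By Lemma \ref{LemDer}, \eqref{Pisier} and \eqref{Btail}, each $h^L(x_i)\cdot h^L(x_j)$ has variance at most $C/m$. Hence $T=\norm{H^{\theta_0}_\CK-\bar H_\CK}_F$ has mean at most $Cm^{-1/2}$. This settles the case without \eqref{Frob}.

Now assume \eqref{Frob}. We compare the network layer by layer with an independent copy, marked by primes. The tools are regularized matrix concentration for random features, as in \cite{bach}, and Hadamard powers, as in \cite{nguyen}. Write $h^l_i=h^l(x_i)$ and $K_l={\rm Gram}(h^l)$, and set
\[
\eta=\tfrac12s^{2-2L},\qquad t=\frac s{m\eta}+\lambda\eta .
\]
For positive semidefinite matrices, write $A\prec_qA'$ if $A\preceq e^{q\eta}(A'+qtI)$. The indices $q$ add under composition. The relation is preserved by averaging, and by adding one positive semidefinite matrix to both sides.

\subsection{Two concentration estimates}

Let $M_l$ be the conditional mean of $K_l$ given the earlier layers. Conditionally, $K_l$ is the constant matrix $N^{-1}\mathbf 1\mathbf 1^\top$ plus $m$ independent positive semidefinite matrices of norm at most $1/m$. Center these and conjugate them by $(M_l+uI)^{-1/2}$, where $u=3s/(m\eta^2)$. The resulting matrices $Q_k$ satisfy $\norm{Q_k}\le b$ and $\norm{\sum_k\E Q_k^2}\le b$, with $b=1/(mu)$. The matrix Bernstein inequality \cite{tropp} gives
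\[
\PP\Big(\Big\|\sum_kQ_k\Big\|>\eta\Big)\le2N\exp\Big(-\frac{\eta^2/2}{b+b\eta/3}\Big)\le2Ne^{-s}.
\]
Outside this event, $\pm(K_l-M_l)\preceq\eta M_l+3tI$. Applying this to both copies, we obtain
\begin{equation}\label{Ev1}
K_l'\prec_3M_l',\qquad M_l\prec_3K_l\qquad(1\le l\le L).
\end{equation}

Next, for $1\le l<L$ define
\[
X_l=\frac1N\sum_i\Big[\big(|h^l_i|-|h'^{\,l}_i|\big)^2+\frac1m\big|V^{l+1}(h^l_i-h'^{\,l}_i)\big|^2\Big].
\]
Apply \eqref{Pisier} with $p=2s$ to $|h_i^l|$ and to each coordinate of $V^{l+1}h^l_i$. By Lemma \ref{LemDer}, \eqref{Btail} and Minkowski's inequality,
\[
\norm{X_l}_{L^s}\le\frac{Cs}m\Big(1+\frac{\norm{V^{l+1}}_F^2}m\Big)\le\frac{Cs}m .
\]
By Markov's inequality, except with probability $Le^{-s}$,
\begin{equation}\label{Ev2}
X_l\le C\eta t\qquad(1\le l<L).
\end{equation}
Let $\mathcal A$ be the event that \eqref{Ev1} and \eqref{Ev2} hold. Then $\PP(\mathcal A^c)\le CNe^{-s}\le C\lambda$.

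\subsection{Propagation through the layers}

We claim that on $\mathcal A$ we have $K_l'\prec_{q_l}K_l$ with $q_l\le Cs^{2l-2}$. Since $M_1=M_1'$, this holds with $q_1=6$. Assume it for some $l<L$, and suppress the superscript $l$. Set $\tilde h_i=(|h_i|/|h'_i|)h'_i$, so that $|\tilde h_i|=|h_i|$ and $|\tilde h_i-h_i'|=\big||h_i|-|h_i'|\big|$. By \eqref{Gram} and \eqref{Ev2},
\[
\tilde K:={\rm Gram}(\tilde h)\prec_qK_l,\qquad q=q_l+C .
\]

Let $G$ be a fresh standard Gaussian matrix. Define $\tilde M$ in the same way as $M_{l+1}$, but with pre-activations $V^{l+1}h_i+\rho G\tilde h_i$. The matrix $M'_{l+1}$ corresponds to the pre-activations $V^{l+1}h'_i+\rho Gh'_i$. Both are Gram matrices of square-integrable functions of $G$ with values in $\R^{m+1}$. Since $\sigma$ is $1$-Lipschitz, the mean squared distance between the two families is at most $X_l$. Hence \eqref{Gram} gives $M'_{l+1}\prec_C\tilde M$.

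It remains to compare $\tilde M$ with $M_{l+1}$. Fix a neuron. Its two pre-activation vectors have the same mean, and their covariances $\tilde\Sigma=\rho^2N\tilde K$ and $\Sigma=\rho^2NK_l$ have the same diagonal part $S\preceq2I$. They therefore share the matrices $P_j$ in \eqref{Mehler}. As $\tilde\Sigma\preceq e^{q\eta}(\Sigma+NqtI)$, the Schur product theorem gives
\[
\tilde\Sigma^{\circ j}\preceq e^{q\eta}\big(\Sigma\circ\tilde\Sigma^{\circ(j-1)}+NqtS^{j-1}\big).
\]
By induction on $j$,
\begin{equation}\label{Schur}
\tilde\Sigma^{\circ j}\preceq e^{jq\eta}\big(\Sigma^{\circ j}+jNqtS^{j-1}\big).
\end{equation}
We use \eqref{Schur} in \eqref{Mehler} for $1\le j\le n:=48s^2$. The diagonal error terms are controlled by
\[
\sum_{j\ge1}\frac j{j!}P_j^2S^{j-1}={\rm diag}\big(\E\sigma'(z_i)^2\big)\preceq I .
\]
By \eqref{Hermite} and \eqref{Cauchy}, the terms with $j>n$ form a positive semidefinite matrix with diagonal entries at most
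\[
\frac{2^s(2^ss!)^2}{(n/2)^s}\le3^{-s}\le\lambda e^{-s/2}\le Ct .
\]
Its norm is thus at most $CNt$. Dividing by $N$, averaging over neurons and adding the constant feature, we obtain $\tilde M\prec_{nq+C}M_{l+1}$. Together with \eqref{Ev1},
\[
K'_{l+1}\prec_3M'_{l+1}\prec_C\tilde M\prec_{nq+C}M_{l+1}\prec_3K_{l+1}.
\]
So $q_{l+1}\le48s^2(q_l+C)+C$, which proves the claim.

Since $q_L\eta\le C$, on $\mathcal A$ we have $K'_L\preceq CK_L+C(t/\eta)I$, where $t/\eta=4s^{4L-3}/m+\lambda$. Off $\mathcal A$, we use $K_L'\preceq2I$. Taking the expectation over the independent copy yields
\[
\bar H_\CK\preceq CH^{\theta_0}_\CK+TI,\qquad T=Ct/\eta+2\,\PP(\mathcal A^c\mid\theta_0),
\]
and $\E T\le C(\lambda+\varepsilon)$. This proves Lemma \ref{LemConc}.\qed

\end{document}
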